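\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,times}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large \bf An Exponential Lower Bound for MinMax Networks \par}
\vspace{2em}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
MinMax networks are trained by a gradient descent whose steps are held inside the current linear region by Lagrange multipliers. Lohmiller, Gassert and Slotine state that this learning converges at the contraction rate of the individual regions, and that the Lagrangian limitation, unlike a shortening of the step, costs no speed.

We show that both statements fail by an exponential factor, and we determine the guarantee that remains. Consider $M$ measurements in dimension $N$.
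\begin{itemize}
\item For any rate $\sigma>0$ we construct error-free measurements of a maximum of two linear functions for which every region near the target contracts at rate $\sigma$. Plain gradient descent converges at this rate. So does gradient descent with shortened steps, after a delay of at most $M$ iterations. The Lagrangian learning needs $(\Omega(M/N))^{N-2}$ iterations to reduce the cost by one percent.
\item If the learning uses $R$ regions, each contracting at rate $\sigma$, then it converges, and its sorted step lengths decay at rate $\sigma^{1/R}$.
\end{itemize}
The network of the construction has only $O(M^N)$ regions. In fixed dimension the learning thus visits the largest possible number of regions, up to a factor $O(M^2)$.
\end{abstract}

\section{Introduction}

In this paper, we ask what it costs a gradient descent never to step over an edge. The MinMax networks of \cite{LGS} are sums of minima and maxima of linear basic neurons. Once the active basic neurons are fixed for each measurement, the weights range over a polyhedral cone, called a region, on which learning is a linear regression. The algorithm of \cite{LGS} uses Lagrange multipliers to keep each step in its region, and changes region between steps. Theorem 2 of \cite{LGS} asserts that it converges at the rate of these linear regressions.

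Our lower bound needs only the smallest non-linear network,
\begin{equation}
\hat y(x)=\max(x^Tw_+,\,x^Tw_-),\qquad V(W)=\frac12\sum_{m=1}^M\alpha_m^2\,\big(\hat y(x_m)-y_m\big)^2 . \label{eq:net}
\end{equation}
Here $W=(w_+,w_-)$, and $x\in\mathbb R^{N+1}$ is the input augmented by a constant $1$. The usual causes of slow learning will all be absent. The topology is right and the measurements are exact. The learning stays in a ball in which the target is the only stationary point and all Hessians are as close to the identity as we wish.

\begin{example}\rm
Take $N=32$, $q=10$ and $\sigma=0.01$ in Theorem \ref{th:learn} below. The network has $66$ weights and there are $907$ measurements. Plain gradient descent gains two digits of accuracy per iteration. If its steps are cut off at the first edge, it loses at most $659$ iterations in total. From the same initial weights, the Lagrangian learning still has $99\%$ of its initial cost after $2\cdot10^{30}$ iterations. \hfill$\Box$
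\end{example}

Exponentially long paths go back to Klee and Minty \cite{KM}. We borrow the idea of nested tilted constraints from their cube and its generalization \cite{AZ}. Levels that reset one another also drive the lower bound for $k$-means in \cite{Vat}. Further examples are known for regularization paths \cite{GJM,MY} and, under every pivot rule, for the active-set method in convex maximization \cite{BDHM}. Our setting differs in that the unconstrained iteration is a strong contraction, which no single polytope can slow down. Hardness results for training, such as \cite{GKMR}, do not apply for the same reason: our instances are easy.

The algorithms closest to that of \cite{LGS} move between the cells of a hyperplane arrangement. Matena and Raffel \cite{MR} remark that their search over activation regions has no immediate subexponential guarantee. \v{C}ern\'y, Hlad\'ik and Rada \cite{CHR} ask for Klee--Minty instances of their walk. Both use other switching rules, about which we make no claim. We know of no earlier superpolynomial lower bound for the rule of \cite{LGS}.

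The new ingredient is a feedback through the Lagrange multipliers. They displace two free coordinates. This displacement turns the next gradient by a tiny angle, and the angle decides which edge is crossed. Section \ref{sec:sys} shows that two such coordinates can control a counter with any number of digits. Section \ref{sec:learn} realizes the counter with the network (\ref{eq:net}) and proves the upper bound.

\section{Discrete-time systems with switching constraints}\label{sec:sys}

Consider a Euclidean space with finitely many hyperplanes $\nu_m^Tw=0$, called edges. Each sign vector $s$ has a region $\R_s=\{w: s_m\nu_m^Tw\ge0 \text{ for all } m\}$ and an unconstrained dynamics $f_s$. We write $|\cdot|$ for the Euclidean norm and its operator norm.

\begin{definition}\label{def:switch}
The region $\R_{s^i}$ used at time $i$ contains $w^i$. If $w^i$ lies on edge $m$, and $\nu_m^T(f_s(w^i)-w^i)$ has the same non-zero sign for all $s$ with $w^i\in\R_s$, then $s^i_m$ is this sign.
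\end{definition}
This is the second of the three cases listed after Theorem 2 of \cite{LGS}: the dynamics approaches the edge from one side and leaves it on the other, and the latter side is chosen. No other case will arise in our construction, so tie-breaking plays no role.

\begin{definition}\label{def:steps}
Let $z=f_{s^i}(w^i)$. The \emph{unconstrained} step is $w^{i+1}=z$. The \emph{shortened} step goes to the last point of the segment from $w^i$ to $z$ that lies in $\R_{s^i}$. The \emph{Lagrangian} step goes to the point of $\R_{s^i}$ nearest to $z$.
\end{definition}
In \cite{LGS} the Lagrangian step is a feasible point obtained from $z$ by subtracting non-negative multiples of the outward normals of the constraints active at that point. These are exactly the optimality conditions for the nearest point.

Fix integers $n\ge2$ and $q\ge1$, and a rate $0<\sigma<1$. Put
\[
K=10^4,\qquad \Lambda=8K(q+1),\qquad \Gamma=10^5n^3,\qquad \delta=\frac{\sigma}{16\Gamma^4}.
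\]
Steps 1 to 3 build a counter in $\mathbb R^n$. Steps 4 and 5 make the Lagrangian iteration follow it, and Step 6 treats the shortened iteration.

\paragraph{Step 1: the counter.}
Each level $k=1,\dots,n$ has walls $g_{kj}(p)=j\Lambda^{-k}$ in $\mathbb R^n$, for $j=0,\dots,2q+1$. Wall $0$ is the floor and wall $2q+1$ is the ceiling. Any other wall is an A-wall if $j$ is odd or $k=n$, and a B-wall otherwise. We omit the floor of level $1$, which leaves $M_0=n(2q+2)-1$ walls. With $p_{n+1}=0$, their linear forms are
\begin{equation}
g_{kj}(p)=\begin{cases}
p_k & \text{for a floor},\\
p_k-Kp_{k+1} & \text{for an A-wall},\\
p_k+\frac12\sum_{l>k}10^{k-l}p_l & \text{for a B-wall or a ceiling}.
\end{cases}\label{eq:walls}
\end{equation}
A digit vector $J\in\{0,\dots,2q\}^n$ denotes the cell in which $g_{kj}(p)\ge j\Lambda^{-k}$ for $j\le J_k$ and $g_{kj}(p)\le j\Lambda^{-k}$ for $j>J_k$. At level $k$, its lower wall is wall $J_k$ and its upper wall is wall $J_k+1$.

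We classify $J$ by the first level whose upper wall is not an A-wall. This also defines an index $a\ge2$ and a successor of $J$.
\begin{center}
\begin{tabular}{lll}
state & first upper wall that is not an A-wall & successor\\ \hline
up & none; put $a=n+1$ & raise $J_n$ by $1$\\
carry & the ceiling of level $a\ge2$ & raise $J_{a-1}$ by $1$\\
down & a B-wall of level $a-1$, and $J_a>0$ & lower $J_a$ by $1$\\
restart & a B-wall of level $a-1$, and $J_a=0$ & raise $J_{a-1}$ by $1$
\end{tabular}
\end{center}
Call $J$ admissible if it is in one of these states and $J_k=0$ for $k>a$. The successor of an admissible $J$ is admissible or equals the final vector $(2q,0,\dots,0)$.

Suppose that the upper walls of the levels before $k$ are A-walls and that $J_k=\dots=J_n=0$. Then $(J_k,\dots,J_n)$ reaches $(2q,0,\dots,0)$ after $T_k$ moves, with the earlier digits unchanged, where
\[
T_n=2q,\qquad T_k=q\,(T_{k+1}+2q+2).
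\]
Indeed, raising $J_k$ by two takes a run of level $k+1$, one carry, $2q$ moves down and one restart. From $J=0$ the counter therefore stops after $T=T_1\ge2q^n$ moves. Since it is deterministic and stops, it repeats no cell.

For admissible $J$ we select one wall per level. For $k<a$ we take the upper wall and for $k>a$ the floor. At level $a\le n$ we take the ceiling in the carry state and the lower wall otherwise. Denote the selected indices by $j_k$ and the forms by $g_k$. The matrix $G$ with rows $g_k$ is unit upper triangular, so the selected walls meet in one point $\bar p$.

If $|p_l|\le(2q+2)\Lambda^{-l}$ for all $l>k$, then (\ref{eq:walls}) gives
\begin{equation}
|g_{kj}(p)-p_k|\le K(2q+2)\Lambda^{-k-1}=\tfrac14\Lambda^{-k}. \label{eq:tilt}
\end{equation}
By descending induction on $k$, the point $\bar p$ satisfies these bounds. Applying (\ref{eq:tilt}) to $j$ and to $j_k$ yields
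\begin{equation}
\big|\,g_{kj}(\bar p)-j\Lambda^{-k}-(j_k-j)\Lambda^{-k}\big|\le\tfrac12\Lambda^{-k}. \label{eq:slack}
\end{equation}
Hence $\bar p$ is a vertex of the cell $J$, and all walls that are not selected have slack at least $\Lambda^{-n}/2$ there.

\paragraph{Step 2: a direction computed from the multipliers.}
Define $\mu$ by $G^T\mu=(1,0,\dots,0)^T$. Forward substitution gives $\mu_k=K^{k-1}$ for $k<a$ and, for $r\ge1$,
\begin{equation}
\begin{array}{lll}
\text{carry:} & \mu_a=K^{a-1}, & \mu_{a+r}=-\frac12 10^{-r}K^{a-1},\\[3pt]
\text{down, restart:} & \mu_a=-\frac1{20}K^{a-2}, & \mu_{a+r}=(10^{-r}-c_r)\,\mu_a .
\end{array}\label{eq:mu}
\end{equation}
Here $c_r\in\{0,-K,\frac1210^{-r}\}$ is the coefficient of $p_{a+r}$ in $g_a$. Thus $\mu_k>0$ at the selected upper walls, $\mu_k<0$ at the selected lower walls, and $|\mu_k|\ge10^{-n}$.

We use the three parabolas
\[
\varphi_0(h)=100h^2-99,\quad \varphi_1(h)=\varphi_0(h)+50(h+1),\quad \varphi_2(h)=\varphi_0(h)+50(h+2),
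\]
whose central values are
\[
\begin{array}{c|rrrrr}
h&-2&-1&0&1&2\\ \hline
\varphi_0&301&1&-99&1&301\\
\varphi_1&251&1&-49&101&451\\
\varphi_2&301&51&1&151&501
\end{array}
\]
At integers $h$ each has modulus at least $(1+|h|)/2$. All these values are at least $1$, except $\varphi_0(0)$ and $\varphi_1(0)$.

Attach to every wall an affine function of an integer variable $l$,
\[
\gamma_{kj}(l)=\begin{cases}
K^{1-k}\big(\varphi_0(l-k-1)-\varphi_0(l-k)\big) & \text{for an A- or B-wall},\\
-1000\,K^{2-k}\,(l-k+2) & \text{for a floor},\\
0&\text{for a ceiling}.
\end{cases}
\]
We identify an affine function with its coefficient vector in $\mathbb R^2$. For admissible $J$ define $S\in\mathbb R^2$ and a direction $u\in\mathbb R^n$ by
\begin{equation}
S=\sum_k\mu_k\gamma_{kj_k},\qquad u_1=1,\qquad u_l=\varphi_0(l-1)+S(l)\quad(l\ge2). \label{eq:u}
\end{equation}
In matrix form $u=b+LS$, where $b=(1,\varphi_0(1),\dots,\varphi_0(n-1))^T$. The $n\times2$ matrix $L$ has first row zero and $l$-th row $(1,l)$ for $l\ge2$. Neither $b$ nor $L$ depends on $J$.

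Let $\varphi=\varphi_2$ in the restart state. Let $\varphi=\varphi_1$ if $a<n$ and the selected wall of level $a$ is a ceiling or an A-wall. Let $\varphi=\varphi_0$ otherwise. We claim that for all integers $l$, with $h=l-a$,
\begin{equation}
|\varphi_0(l-1)+S(l)-\varphi(h)|\le 16(1+|h|)/K\le 0.01\,|\varphi(h)|. \label{eq:par}
\end{equation}
The terms $k<a$ of $S$ telescope and turn $\varphi_0(l-1)$ into $\varphi_0(h)$. A selected floor of level $k$ adds $50\,\omega_k(l-k+2)$, where $\omega_k=-20K^{2-k}\mu_k$. By (\ref{eq:mu}), $\omega_{a+r}=(10K)^{1-r}$ in the carry state, and $\omega_{a+r}=K^{-r}(10^{-r}-c_r)$ in the down and restart states. In the restart state, moreover, $\omega_a=1$.

So there is a summand $1$ in $\omega_{a+1}$ when $\varphi=\varphi_1$, and in $\omega_a$ when $\varphi=\varphi_2$. This summand turns $\varphi_0$ into $\varphi$. What remains of the floors is at most
\[
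50\sum_{r\ge1}(10K)^{-r}(|h|+r)\le6(1+|h|)/K
\]
in modulus. The only other term comes from level $a$ in the down state and equals $-5(1-2h)/K$. This proves (\ref{eq:par}).

Taking $l=0,1$ in (\ref{eq:par}) gives $|S|\le\Gamma$. Also $|b|\le\Gamma$, $|L|\le\Gamma$ and $|g_{kj}|\le\Gamma/2$.

\paragraph{Step 3: the direction points to the successor.}
We evaluate the selected forms at $u$, using (\ref{eq:par}). At levels $k\le a-2$ they are A-walls. Since $1\le\varphi(h)$ and $\varphi(h-1)\le301\varphi(h)$ for $h\le-1$, we have $g_k(u)=u_k-Ku_{k+1}\le-1$ there. At the floors $k>a$ we have $g_k(u)=u_k\ge0.99$. So $u$ points into the cell at all these walls.

Levels $a-1$ and $a$ remain. Note that $0.99\le u_{a-1}\le1.01$ unless the state is restart. In the carry and down states,
\[
u_a\le-48,\qquad 0\le X:=\sum_{l>a}10^{a-l}u_l\le1.01\sum_{h\ge1}10^{-h}\varphi_1(h)<16,
\]
because the last series equals $\frac{11000}{729}+\frac{500}{81}-\frac{49}{9}<15.82$.
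\begin{itemize}
\item Up: $g_n(u)=u_n\ge0.99$, so $u$ leaves through the upper wall of level $n$.
\item Carry: $g_{a-1}(u)=u_{a-1}-Ku_a\ge1$, while $g_a(u)=u_a+X/2\le-40$ at the ceiling. So $u$ leaves through the upper wall of level $a-1$ only.
\item Down: $g_{a-1}(u)=u_{a-1}+(u_a+X)/20\le-0.59$, and $g_a(u)\le-40$ for an A-wall as well as for a B-wall. So $u$ leaves through the lower wall of level $a$ only.
\item Restart: all $u_l\ge0.99$, hence $g_{a-1}(u)\ge0.99$ and $g_a(u)\ge0.99$. So $u$ leaves through the upper wall of level $a-1$ only.
\end{itemize}
In every state $|g_k(u)|\ge\frac12$ for all $k$, and these signs are those of the successor of $J$.

\paragraph{Step 4: the Lagrangian step stores the multipliers.}
The state of our system is
\[
w=(d,\xi),\qquad d=(t,p_2,\dots,p_n,\theta,\rho)\in\mathbb R^{n+3},\qquad\theta\in\mathbb R^2 .
\]
The part $\xi$ has any dimension and is needed only in Section \ref{sec:learn}. For a small $\eps>0$ put $p_1=\eps t$ and $p=(p_1,\dots,p_n)$. Define the weighted norm $\|w\|=|(p,\theta,\rho,\xi)|\le|w|$.

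The equilibrium $w^*$ has $p^*=\eps b$, so that $t^*=1$, together with $\theta^*=0$, $\rho^*=\delta^{-3}$ and $\xi^*=0$. Each wall gives an edge with normal defined by
\begin{equation}
\nu_{kj}^Tw=g_{kj}(p)-\frac{\eps^2}{\delta}\,\gamma_{kj}^T\theta-\eps^{5/2}\,j\Lambda^{-k}\,\frac{\rho}{\rho^*}. \label{eq:edges}
\end{equation}
Let $\R_J$ be the region with the signs of the cell $J$.

Let $F_0$ be the symmetric matrix with $d^TF_0d=2\delta\,p^TL\theta$. It does not involve $t$, because the first row of $L$ is zero. Let $F$ act as $F_0$ on $d$, and on $\xi$ as any matrix of norm at most $\delta\Gamma$. We allow all dynamics with
\begin{equation}
|f_s(w)-w^*-F(w-w^*)|\le\delta^2\|w-w^*\|\qquad\text{for } w\in\R_s,\ |w-w^*|\le2. \label{eq:hyp}
\end{equation}
For such $w$ this implies the contraction
\begin{equation}
|f_s(w)-w^*|\le2\delta\Gamma\|w-w^*\|\le\sigma|w-w^*|. \label{eq:contr}
\end{equation}

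In estimates involving $\eps$, the symbol $O(\cdot)$ hides factors bounded by a fixed power of $\Lambda^n/\delta$. This covers $G^{-1}$, whose entries are at most $2K^n$ in modulus. We take
\begin{equation}
\eps=(\delta\Lambda^{-n})^{c} \label{eq:eps}
\end{equation}
with an absolute constant $c$ so large that all error terms below are smaller than the margins they are compared with. In particular $|\nu_{kj}^Tw|\le\Gamma\|w\|$. The Lagrangian iteration will stay in
\[
\mathcal K=\{w:\ |t|\le\eps,\ \|w-w^*\|\le2\Gamma\eps/\delta\},
\]
on which $|w-w^*|=1+O(\eps)$.

Let $J$ be admissible, $w\in\mathcal K\cap\R_J$ and $z=f_J(w)$. By (\ref{eq:contr}), $|z-w^*|\le4\Gamma^2\eps$. Let $\nu_k$ be the normals of the selected edges, which are linearly independent. Let
\[
w'=z-\sum_k\lambda_k\nu_k
\]
be the orthogonal projection of $z$ onto the intersection of these edges. The equations $\nu_k^Tw'=0$ give
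\begin{equation}
p'=\eps^{5/2}(\rho'/\rho^*)\,\bar p+O(\eps^2|\theta'|). \label{eq:pp}
\end{equation}
Since $|w'|\le|z|=O(1)$, we get $p'=O(\eps^2)$ and $t'=O(\eps)$. The components $t,p_2,\dots,p_n$ of $z-w'$ now read
\[
\eps\,(G^T\lambda)_1=1+O(\eps),\qquad (G^T\lambda)_l=O(\eps)\quad(l\ge2).
\]
Hence $\eps\lambda=\mu+O(\eps)$, and the other components of $w'$ are
\begin{equation}
\theta'=z_\theta+\frac{\eps}{\delta}\,S+O(\eps^2),\qquad \rho'=z_\rho+O(\eps^{3/2}),\qquad \xi'=z_\xi. \label{eq:store}
\end{equation}
Inserting (\ref{eq:store}) into (\ref{eq:pp}) and (\ref{eq:edges}) gives $p'=\eps^{5/2}\bar p+O(\eps^3)$ and
\begin{equation}
\nu_{kj}^Tw'=\eps^{5/2}\big(g_{kj}(\bar p)-j\Lambda^{-k}\big)+O(\eps^3). \label{eq:land}
\end{equation}
By (\ref{eq:slack}), $w'$ lies in $\R_J$ and on the selected edges only. Each $\lambda_k$ has the sign of $\mu_k$, so $z-w'$ is a positive combination of outward normals. Therefore $w'$ is the Lagrangian step. It lies in $\mathcal K$, because $t'=O(\eps^{3/2})$ and
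\[
\|w'-w^*\|\le\Gamma\eps+4\Gamma^2\eps+\Gamma\eps/\delta+O(\eps^{3/2})<2\Gamma\eps/\delta .
\]

These multipliers also solve the linear program in Definition 2 of \cite{LGS}. The Gram matrix of the $\nu_k$ is $G\,\mathrm{diag}(\eps^2,1,\dots,1)\,G^T+O(\eps^4)$, with inverse $\eps^{-2}\mu\mu^T+O(1)$. For outward normals this inverse is entrywise positive. So every feasible choice of multipliers is, in modulus, componentwise at least as large as ours.

\paragraph{Step 5: the next gradient reads them.}
Let $\R_s$ be any region containing $w'$, and put $v=f_s(w')-w'$. By (\ref{eq:hyp}), the $p$-part of $v$ differs from $\eps b-p'+\delta L\theta'$ by at most $2\delta\Gamma\eps$. We have $|\delta Lz_\theta|\le4\delta\Gamma^3\eps$. By (\ref{eq:store}), the $p$-part of $v$ thus differs from $\eps(b+LS)=\eps u$ by at most $6\delta\Gamma^3\eps+O(\eps^2)$. The $\theta$- and $\rho$-parts of $v$ are $O(\eps)$, so
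\[
|\nu_k^Tv-\eps\,g_k(u)|\le3\delta\Gamma^4\eps+O(\eps^2)<\eps/2 .
\]
By Step 3, $\nu_k^Tv$ has the sign of $g_k(u)$, whichever $s$ is taken. Definition \ref{def:switch} therefore selects the successor of $J$.

Start at the point $w^0$ with $p_k=\frac12\eps^{5/2}\Lambda^{-k}$, $\theta=0$, $\rho=\rho^*$ and $\xi=0$. It is interior to $\mathcal K$. By (\ref{eq:tilt}) it is also interior to the region $J=0$, with slack at least $\eps^{5/2}\Lambda^{-n}/4$. By induction, the iteration follows all $T$ moves of the counter, from $w^0$ and from every point close enough to it.

Consecutive iterates lie on different sets of edges, since the selected walls determine $\mu$ and hence $J$. By (\ref{eq:slack}), (\ref{eq:land}) and the slack at $w^0$, each of these $T$ steps is longer than $\eps^3$.

\paragraph{Step 6: shortened steps.}
The convex set $\mathcal K'=\{|w-w^*|\le2,\ \|w-w^*\|\le2\Gamma\eps\}$ contains a neighbourhood of $w^0$. For $w\in\mathcal K'\cap\R_s$, the point $z=f_s(w)$ satisfies $|z-w^*|\le4\delta\Gamma^2\eps$ by (\ref{eq:contr}). So the shortened iteration stays in $\mathcal K'$.

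The entries of $b$ are non-decreasing and at least $1$, so $|g_{kj}(b)|\ge1$ for every wall. Hence $|\nu_{kj}^Tw^*|>\eps/2$, while $|\nu_{kj}^T(z-w^*)|\le4\delta\Gamma^3\eps<\eps/2$. Thus $z$ lies strictly on the side of $w^*$ of every edge.

An edge whose sign in $s^i$ agrees with $w^*$ therefore keeps this sign and stops no step. A step that ends before $z$ ends on one of the other edges, and Definition \ref{def:switch} then corrects its sign. This happens at most $M_0$ times. By convexity these steps do not increase $|w-w^*|$, and all other steps obey (\ref{eq:contr}).

We have proved the following.

\begin{theorem}\label{th:sys}
Take the $M_0=n(2q+2)-1$ edges (\ref{eq:edges}) and any dynamics satisfying (\ref{eq:hyp}). There is a non-empty open set of initial states $w^0$ from which all three iterations stay in the ball $|w-w^*|\le2$ for the times considered below, and:
\begin{itemize}
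\item The unconstrained iteration satisfies $|w^i-w^*|\le\sigma^i|w^0-w^*|$ for all $i$.
\item The shortened iteration satisfies $|w^i-w^*|\le\sigma^{i-M_0}|w^0-w^*|$ for all $i$.
\item The Lagrangian iteration makes its first $T\ge2q^n$ steps in $T$ different regions. Each of these steps is longer than $\eps^3$. For $i\le T$ we have $w^i\in\mathcal K$ and $|w^i-w^*|\ge0.99\,|w^0-w^*|$.
\end{itemize}
\end{theorem}

Note that the theorem covers the single map $f(d)=d^*+F_0(d-d^*)$. This is gradient descent on one convex quadratic with condition number at most $(1+\sigma)/(1-\sigma)$. A projection onto a fixed convex set would preserve its contraction. Here, however, trajectories in different regions are projected onto different sets, which the argument of \cite{LGS} does not take into account.

\begin{example}\rm
For $n=q=2$ the counter runs through
\[
00,01,\dots,04,\ \ 14,13,\dots,10,\ \ 20,21,\dots,24,\ \ 34,33,\dots,30,\ \ 40 .
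\]
The inner walls of level $1$ alternate between the forms $p_1-Kp_2$ and $p_1+p_2/20$. Pressing against the first kind pushes $p_2$ up, and pressing against the second pushes it down. The direction is $u=(1,1)$ in the up and restart states, and $u\approx(1,-99)$ in the carry and down states. So each wall of level $1$ blocks the way until level $2$ has finished its sweep. \hfill$\Box$
\end{example}

\section{Discrete exponentially slow learning}\label{sec:learn}

We return to the network (\ref{eq:net}), with $N\ge4$. Assigning measurement $m$ to the basic neuron $s_m\in\{+,-\}$ gives the linear regression cost
\[
V_s(W)=\frac12\sum_m\alpha_m^2\,(x_m^Tw_{s_m}-y_m)^2
\]
with Hessian $H_s$. The learning law of \cite{LGS} is the Lagrangian iteration for $f_s(W)=W-\nabla V_s(W)$, and the rate asserted there is $|I-H_s|$.

We use the orthogonal coordinates $d=(w_+-w_-)/\sqrt2$ and $\xi=(w_++w_-)/\sqrt2$, in which the edges are $x_m^Td=0$. Put $n=N-2$, so that $d\in\mathbb R^{N+1}$ can be given the coordinates of Step 4. The target $W^*$ is the point $w^*$ of that step, and all $y_m$ are exact values of the target network. We take $F=\mathrm{diag}(F_0,F_0)$, which has the same form in the coordinates $(w_+,w_-)$.

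Let $e_t$ and $e_\rho$ be the unit vectors of $t$ and $\rho$. Let $e$ be the unit vector with $p_2=\dots=p_n=1/\sqrt{n-1}$ and all other coordinates zero. We rotate the frame so that $e$ is the axis of the constant input. A vector $x$ is then an augmented input exactly when $e^Tx=1$. It remains to choose inputs that produce the edges (\ref{eq:edges}) and satisfy (\ref{eq:hyp}).

\paragraph{Measurements that set the dynamics.}
Let $H=I-F_0$ and $\bar x=He$. The matrix $H$ is positive definite, has norm at most $2$, fixes $e_t$ and $e_\rho$, and satisfies $e^THe=1$. By the Cauchy--Schwarz inequality for $H$, the matrix $H-\bar x\bar x^T-e_\rho e_\rho^T$ is positive semi-definite. It annihilates $e$ and $e_\rho$. Hence it equals $\sum_{l=1}^{N-1}v_lv_l^T$, with $v_l$ orthogonal to $e$ and $e_\rho$ and $|v_l|^2\le2$.

The $2(N-1)$ points $x_0=\bar x\pm\sqrt{N-1}\,v_l$ have mean $\bar x$ and second moment $H-e_\rho e_\rho^T$. They satisfy $e^Tx_0=1$, $e_\rho^Tx_0=0$ and $|x_0|\le2N$. Let $Q=\lceil10/\delta^2\rceil$. For each $x_0$ we take the four inputs
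\[
x_0\pm Qe_\rho\ \text{ with }\ \alpha^2=\frac{Q^{-2}}{2(N-1)},\qquad
x_0\pm Q^{-1}e_\rho\ \text{ with }\ \alpha^2=\frac{1-Q^{-2}}{2(N-1)} .
\]
In the ball $|W-W^*|\le2$ we have $|x_0^Td|\le8N<(\rho^*-2)/Q$. So throughout the ball, the inputs with the plus sign belong strictly to $w_+$ and the others to $w_-$. Their edges miss the ball and change none of the iterations in Theorem \ref{th:sys}.

These measurements contribute $H_\pm(w_\pm-w_\pm^*)$ to the gradient, where
\[
H_\pm=H+\beta_2\,e_\rho e_\rho^T\pm\beta_1(\bar xe_\rho^T+e_\rho\bar x^T),\qquad 0\le\beta_1\le2/Q,\quad0\le\beta_2\le1/Q^2 .
\]
Thus $|H_\pm-H|\le5/Q\le\delta^2/2$ and $(H_\pm-H)e_t=0$. Their share of the error in (\ref{eq:hyp}) is therefore at most $\frac12\delta^2\|W-W^*\|$.

\paragraph{Measurements that set the edges.}
Regard $\nu_{kj}$ as a vector of $\mathbb R^{N+1}$. Since the floor of level $1$ was omitted, (\ref{eq:walls}) gives
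\[
|e^T\nu_{kj}|=\frac{|g_{kj}(0,1,\dots,1)|}{\sqrt{n-1}}\ge\frac1{20\sqrt n}.
\]
We take the inputs $x_{kj}=\nu_{kj}/(e^T\nu_{kj})$, all with the weight $\alpha_0^2=1/(2(N-1)Q^2q)$. Their edges are exactly (\ref{eq:edges}). They satisfy $|x_{kj}^Td|\le\Gamma^2\|d\|$ for all $d$, and so $|x_{kj}|\le\Gamma^2$.

A maximum of two numbers changes by at most the larger of their changes. Hence the residual at $x_{kj}$ is at most
\[
\big(|x_{kj}^T\xi|+|x_{kj}^T(d-d^*)|\big)/\sqrt2\le\Gamma^2\|W-W^*\|
\]
in modulus. Moreover $M_0\le4nq$, so that $M_0\alpha_0^2\Gamma^4\le2\Gamma^4/Q^2\le\delta^2/2$. For $W\in\R_s$, these measurements therefore add at most $\frac12\delta^2\|W-W^*\|$ to the gradient and at most $\frac12\delta^2$ to $H_s$, in norm.

This proves (\ref{eq:hyp}). It also shows that $|I-H_s|\le\delta\Gamma+\delta^2\le\sigma$ for every region that meets the ball. By (\ref{eq:contr}), $\nabla V_s(W)^T(W-W^*)\ge(1-\sigma)|W-W^*|^2$ at every point $W\in\R_s$ of the ball. On $\mathcal K$ we have $w_\pm-w_\pm^*=\mp e_t/\sqrt2+O(\eps)$, and thus $V=\frac12+O(\eps)$.

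We have used $M=M_0+8(N-1)\le2N(q+5)$ measurements. Every $\alpha_m^2$ is an integer multiple of $\alpha_0^2$, and these integers sum to $M_0+2/\alpha_0^2=q\,(N/\sigma)^{O(1)}$. So the weights can be replaced by repetitions. Together with Theorem \ref{th:sys}, this gives the main result.

\begin{theorem}\label{th:learn}
Let $N\ge4$, $q\ge1$ and $0<\sigma<1$. For the network (\ref{eq:net}) there are target weights $W^*$, a set of $M\le2N(q+5)$ error-free measurements, and a non-empty open set of initial weights $W^0$, with the following properties.
\begin{itemize}
\item Every region that meets the ball $|W-W^*|\le2$ has contraction rate $|I-H_s|\le\sigma$. In this ball, $V$ increases strictly along every ray from $W^*$.
\item Unconstrained gradient descent satisfies $|W^i-W^*|\le\sigma^i|W^0-W^*|$. With shortened steps, $|W^i-W^*|\le\sigma^{i-M}|W^0-W^*|$.
\item For its first $2q^{N-2}$ iterations the Lagrangian learning stays in the ball, uses a new region at every step, and satisfies
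\[
|W^i-W^*|\ge0.99\,|W^0-W^*|,\qquad V(W^i)\ge0.99\,V(W^0).
\]
\end{itemize}
The same holds with all $\alpha_m$ equal and $M=q\,(N/\sigma)^{O(1)}$ measurements.
\end{theorem}

For $q=2$ this gives $2^{N-1}$ iterations with at most $14N$ measurements. For fixed $N$ and $\sigma$ it gives $\Omega(M^{N-2})$ iterations, also with equal weights. Note further:
\begin{itemize}
\item The effect does not rest on degenerate data. The slow run is determined by finitely many strict inequalities, with independent active normals. It survives all sufficiently small perturbations of the measurements.
\item Solving each region exactly does not help. By Step 4, repeated steps in one admissible region stay in the closed set $\mathcal K$. They converge to the constrained least squares solution of that region, which is its own Lagrangian step. Step 5 then selects the same successor.
\item The delay is caused by recomputing the gradient. Suppose that $z$ is instead held fixed, for projecting and for switching, until it is reached. If the projection $W'$ differs from $z$, then $z-W'$ is a non-negative combination of active outward normals, one of which has a positive product with $z-W'$. That edge is switched to the side of $z$ and never back. So at most $M+1$ Lagrangian steps reproduce one unconstrained step.
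\end{itemize}

We now show what the rates of the regions do guarantee. Take any MinMax network with static measurements, and any rule for choosing a region that contains $W^i$. Each region $\R_s$ is a convex polyhedral cone on which $V$ equals a quadratic $V_s$. Assume $|I-H_s|\le\sigma<1$ for the regions used.

Consider a Lagrangian step from $W$ to $W'=W+\Delta$ in $\R_s$. Let $\Psi$ and $\Psi'$ be the amounts by which $V(W)$ and $V(W')$ exceed the minimum of $V$ on $\R_s$. The projection satisfies $(\nabla V_s(W)+\Delta)^T(U-W')\ge0$ for all $U\in\R_s$. Taking $U=W$ gives
\begin{equation}
\Psi-\Psi'\ge\tfrac12\Delta^T(2I-H_s)\Delta\ge\tfrac12(1-\sigma)|\Delta|^2 . \label{eq:desc}
\end{equation}
Taking the minimizer for $U$, and writing $E=U-W'$, gives
\[
\Psi'\le E^T(I-H_s)\Delta-\tfrac12E^TH_sE\le\tfrac12\Delta^T(I-H_s)^2H_s^{-1}\Delta .
\]
Comparing eigenvalues, $\Psi'\le\frac{\sigma^2}{1-\sigma^2}(\Psi-\Psi')$, that is, $\Psi'\le\sigma^2\Psi$. This is the known rate for a single convex set \cite{THG}.

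By (\ref{eq:desc}) the cost does not increase between two visits to a region. After $k$ steps in $\R_s$, the next step there has $\Psi\le\sigma^{2k}V(W^0)$. By (\ref{eq:desc}) again, its length is at most $D\sigma^k$, where $D=\sqrt{2V(W^0)/(1-\sigma)}$. Summing over the regions yields the upper bound.

\begin{theorem}\label{th:upper}
Suppose that the Lagrangian learning of a MinMax network uses at most $R$ regions, each with $|I-H_s|\le\sigma$, where $0<\sigma<1$. Then its path has length at most $RD/(1-\sigma)$. It converges to a point that minimizes $V$ on every region used infinitely often. For $0<\eta<D$, the number of steps longer than $\eta$ is at most
\[
R\left\lceil\frac{\log(D/\eta)}{\log(1/\sigma)}\right\rceil .
\]
\end{theorem}

Note that the factor $R$ is nearly optimal. The $M$ edges of the network (\ref{eq:net}) are hyperplanes through the origin of $\mathbb R^{N+1}$. They form at most $2\sum_{j\le N}\binom{M-1}{j}=O(M^N)$ full-dimensional regions \cite{Cov}. Fix $N$ and $\sigma$, and take $\eta=\eps^3$ in our construction. Then $\log(D/\eta)=O(\log M)$ by (\ref{eq:eps}), and $\Omega(M^{N-2})$ steps are longer than $\eta$. So $R$ cannot be replaced by any function of $M$ that is $o(M^{N-2}/\log M)$.

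\section{Summary}

Theorem \ref{th:sys} shows that a contracting system with switching Lagrangian constraints can run an exponentially long counter. Theorem \ref{th:learn} realizes this counter in a MinMax network with two basic neurons:
\begin{itemize}
\item The contraction rates of the regions do not bound the learning time by any polynomial in $M$ and $N$. This holds with the right topology, exact measurements and condition numbers arbitrarily close to $1$.
\item The Lagrangian limitation can be exponentially slower than the shortening of the step that it was meant to improve on.
\end{itemize}
Theorem \ref{th:upper} restores a convergence guarantee at the price of the number of regions. For two basic neurons in fixed dimension, this price is optimal up to a factor $O(M^2\log M)$.

The lower bound is a worst-case statement in exact arithmetic. Its set of initial weights is open but exponentially thin. Whether the same delay can occur from random initial weights is left open, as is the exact exponent between $N-2$ and $N$.

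\begin{thebibliography}{99}
\bibitem{AZ} N. Amenta and G. M. Ziegler, Deformed products and maximal shadows of polytopes, \emph{Contemporary Mathematics} 223, 1999.
\bibitem{BDHM} E. Bach, Y. Disser, S. Huiberts and N. Mosis, An unconditional lower bound for the active-set method in almost-linear programming, arXiv:2507.16648.
\bibitem{CHR} M. \v{C}ern\'y, M. Hlad\'ik and M. Rada, Walks on hyperplane arrangements and optimization of piecewise linear functions, arXiv:1912.12750.
\bibitem{Cov} T. M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, \emph{IEEE Transactions on Electronic Computers} 14, 1965.
\bibitem{GJM} B. G\"artner, M. Jaggi and C. Maria, An exponential lower bound on the complexity of regularization paths, arXiv:0903.4817.
\bibitem{GKMR} S. Goel, A. Klivans, P. Manurangsi and D. Reichman, Tight hardness results for training depth-2 ReLU networks, \emph{ITCS}, 2021.
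\bibitem{KM} V. Klee and G. J. Minty, How good is the simplex algorithm?, \emph{Inequalities III}, 1972.
\bibitem{LGS} W. Lohmiller, P. Gassert and J.-J. Slotine, MinMax Networks, arXiv:2306.09253, 2023.
\bibitem{MY} J. Mairal and B. Yu, Complexity analysis of the Lasso regularization path, \emph{ICML}, 2012.
\bibitem{MR} M. Matena and C. Raffel, A combinatorial perspective on the optimization of shallow ReLU networks, \emph{NeurIPS}, 2022.
\bibitem{THG} A. B. Taylor, J. M. Hendrickx and F. Glineur, Exact worst-case convergence rates of the proximal gradient method for composite convex minimization, \emph{Journal of Optimization Theory and Applications} 178, 2018.
\bibitem{Vat} A. Vattani, $k$-means requires exponentially many iterations even in the plane, \emph{Discrete \& Computational Geometry} 45, 2011.
\end{thebibliography}

\end{document}
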